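# Sprouting search below the ε⁻² barrier – exact complexity exponents for sufficiently smooth cost functions with compact level sets

Claude

*Autonomous unpublished manuscript*

The convergence theorem for sprouting search gives no rate, and the known worst-case bounds for direct search on smooth nonconvex functions are of order $\epsilon^{-2}$. This paper determines the worst-case exponent for two step size rules. The dimension $n\ge2$ is fixed, the initial level set is compact, and the cost function has locally Lipschitz derivatives up to order $r-1$. With the usual rule and $r\ge2$, the gradient norm falls below $\epsilon$ within $O(\epsilon^{-a})$ iterations, where $a=\min\{2,1+\frac{n-1}{r-1}\}$. With a rule that decouples the step size from the sufficient descent, and $r\ge3$, the exponent is $b=\min\{2,1+\frac{n-2}{r-1}\}$, with an extra logarithmic factor if $n=2$. The bounds hold for every feasible search direction generator, and for every worker of an asynchronous cluster. Their constants depend on $n$. Examples with suitably ordered trial steps show that neither exponent can be lowered.

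Keywords: direct search; asynchronous parallel optimization; worst-case complexity; quantitative Sard theorem

2000 Mathematics Subject Classifications: 65K05; 65Y05; 90C56; 90C60

## 1 Introduction

Direct search methods approach the problem $\min_{x\in\mathbb R^n}f(x)$ by comparing cost function values at trial points. Their convergence theory rests either on a lattice of trial points [1] or on a sufficient descent condition [2, 3]. Pattern search also has a convergent asynchronous parallel version [4].

Bűrmen and Tuma [5] proposed sprouting search, an asynchronous framework in which the step size $\Lambda$ and the required descent $h$ are controlled separately. Their main result [5, Theorem 4.3] concerns a continuously differentiable $f$ with a compact level set, and the origins $x_k^{\rm o}$ at which a positive spanning set of steps fails to give sufficient descent. Suppose that the positive lower bound on $h$ changes only at such failures, that $\Lambda_k\to0$, and that $h_k/\Lambda_k\to0$. Then $\|\nabla f(x_k^{\rm o})\|\to0$.

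Rates came later. Vicente [6] showed that direct search reaches $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations if the gradient is Lipschitz. The dependence on $n$ was studied in [7] and improved by randomization in [8]. The exponent 2 remains in the survey [9] and in recent work such as [10]. It drops to 1 for convex functions [11]. For descent methods there is an asymptotic refinement to $o(\epsilon^{-2})$ [12], and the gradient method attains exponent 1 on functions definable in an o-minimal structure when its trajectories are bounded [13].

The usual proof of the $\epsilon^{-2}$ bound divides the whole range of cost values by the smallest accepted descent. Short steps, however, are forced only at nearly critical values. On a compact set such values are scarce, as Yomdin's quantitative Sard theorem shows [14, 15]. The classical examples of slow convergence [16] have unbounded iterates and so escape this restriction.

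Suppose that $f$ has a compact level set and locally Lipschitz derivatives up to order $r-1$. This paper proves that the worst-case exponents are

$$a=\min\Big\{2,\;1+\frac{n-1}{r-1}\Big\},\qquad b=\min\Big\{2,\;1+\frac{n-2}{r-1}\Big\}.\tag{1}$$

The first belongs to the usual rule $h=\Lambda^2$, for $r\ge2$. The second belongs to a decoupled rule, for $r\ge3$. Thus the usual rule beats $\epsilon^{-2}$ exactly when $r>n$, and the decoupled rule exactly when $r\ge n$. In the latter range decoupling strictly lowers the exponent. For infinitely differentiable $f$ both rules need $O(\epsilon^{-1-\delta})$ iterations for every $\delta>0$. Neither rule builds a model of $f$ or knows $r$.

The bound $a$ combines Yomdin's estimate with a count of step size changes. The bound $b$ needs a further estimate, weighted by curvature. The examples adapt Whitney's arc [17]. Measuring descent through the least gradient on each level is also the idea behind the talweg of [18].

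Section 2 describes polls and counts nearly critical values. Section 3 states the two rules and Section 4 proves the rates. Section 5 treats parallel and hybrid algorithms, and Section 6 shows that the exponents are exact.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, $e_i$ are the coordinate vectors, and $\mathcal L_f(x_0)=\{x:f(x)\le f(x_0)\}$. A power of two may have a negative exponent. A $\rho$-cube is a closed cell of the lattice $\rho\mathbb Z^n$. We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on the fixed parameters $n,r,L,R,\kappa,K$ introduced below and on any constant fixed in the statement at hand. Throughout, $n\ge2$ and $r\ge2$ are integers.

## 2 Polls and nearly critical values

### 2.1 Search direction generators

**Definition 2.1** Fix $\kappa\in(0,1]$ and $M\in\mathbb N$. In $\operatorname{poll}(x,\Lambda,h)$, a feasible search direction generator (SDG) tries at most $M$ steps of length at most $\Lambda$. The poll *succeeds* if it returns such a step $p$ with $f(x+p)<f(x)-h$. Otherwise it *fails*. It may fail only if there is a finite set $\mathcal B$ of steps of length at most $\Lambda$ such that

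$$f(x+p)\ge f(x)-h\quad\forall p\in\mathcal B,\qquad \max_{p\in\mathcal B}q^{\rm T}p\ge\kappa\Lambda\quad\text{whenever }\|q\|=1 .$$

The generators of [5] have this property. If their steps have lengths in $[\gamma\Lambda,\Lambda]$ and their angle bound is $\theta$, then $\kappa=\gamma\cos\theta$. The steps $\pm\Lambda e_i$ give $\kappa=n^{-1/2}$ and $M=2n$. Both the steps and their order may change from poll to poll.

**Lemma 2.2** *Let $\nabla f$ be $\mu$-Lipschitz on the ball of radius $\Lambda$ around $x$. If $\operatorname{poll}(x,\Lambda,h)$ fails, then $\kappa\|\nabla f(x)\|\le h/\Lambda+\mu\Lambda/2$. If it succeeds, then $\|\nabla f(x)\|\ge h/\Lambda-\mu\Lambda/2$.*

*Proof* For $\|p\|\le\Lambda$ we have $|f(x+p)-f(x)-\nabla f(x)^{\rm T}p|\le\mu\Lambda^2/2$. In the first case apply this to a step $p\in\mathcal B$ with $-\nabla f(x)^{\rm T}p\ge\kappa\Lambda\|\nabla f(x)\|$. In the second case apply it to the returned step. □

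### 2.2 Counting nearly critical values

**Definition 2.3** Let $L\ge1$ and $R\in\mathbb N$. The pair $(f,x_0)$ belongs to $\mathcal C(r,L,R)$ if $\mathcal L_f(x_0)\subseteq[-R,R]^n$ and, on $[-R-1,R+1]^n$, all partial derivatives of $f$ of orders $0,\dots,r-1$ exist, are bounded by $L$ in absolute value, and are $L$-Lipschitz.

Every $C^r$ function with compact $\mathcal L_f(x_0)$ belongs to such a class. On the larger cube, $\nabla f$ is $nL$-Lipschitz. Sections 2–5 assume that $(f,x_0)\in\mathcal C(r,L,R)$.

The following result is due to Yomdin [14]; see also [15].

**Lemma 2.4** *There is a number $N(n,d)$ with the following property. If $P$ is a polynomial of degree at most $d$ on $\mathbb R^n$, $B$ is a ball of radius $\rho$, and $\delta>0$, then $\{P(x):x\in B,\ \|\nabla P(x)\|\le\delta\}$ can be covered by $N(n,d)$ intervals of length $\delta\rho$.*

Call a family of points *$\eta$-separated* if their cost values differ pairwise by at least $\eta$. The next lemma is the form of Yomdin's theorem needed here.

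**Lemma 2.5** *Fix a constant $A\ge1$ and let $\eta>0$.*

*(i) Let $\rho\le1$ be a power of two and $Q\subseteq[-R,R]^n$ a $\rho$-cube. An $\eta$-separated family in $Q$ with $\|\nabla f\|\le A\rho^{r-1}$ has $\lesssim1+\rho^r/\eta$ members.*

*(ii) Let $0<\delta\le1$. An $\eta$-separated family in $[-R,R]^n$ with $\|\nabla f\|\le A\delta$ has*

$$\lesssim\ \delta^{-\frac n{r-1}}+\eta^{-1}\delta^{1-\frac{n-1}{r-1}}$$

*members.*

*Proof* Let $P$ be the Taylor polynomial of $f$ of degree $r-1$ at the centre of $Q$. On $Q$ we have $|f-P|\lesssim\rho^r$ and $\|\nabla f-\nabla P\|\lesssim\rho^{r-1}$. So $\|\nabla P\|\lesssim\rho^{r-1}$ at the given points. By Lemma 2.4 their $P$-values lie in $\lesssim1$ intervals of length $\lesssim\rho^r$. The same is then true of their $f$-values, which proves (i).

For (ii), take the least power of two $\rho$ with $\rho^{r-1}\ge\delta$, and sum (i) over the $(2R/\rho)^n$ cubes. □

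The next lemma shows that a small gradient and a large Hessian can occur together only in few cubes. For $r\ge3$ and a $\rho$-cube $Q$ with centre $c_Q$, put

$$w_Q=\|\nabla^2f(c_Q)\|+\rho .$$

**Lemma 2.6** *Let $r\ge3$, fix $A\ge1$, and let $\rho\le1$ be a power of two. Let $\mathcal Q$ be the set of $\rho$-cubes in $[-R,R]^n$ that contain a point with $\|\nabla f\|\le A\rho^2$. Then $\sum_{Q\in\mathcal Q}w_Q\lesssim\rho^{1-n}$.*

*Proof* There are $(2R/\rho)^n$ cubes in all, so those with $\|\nabla^2f(c_Q)\|\le\rho$ contribute $\lesssim\rho^{1-n}$.

Consider any other $Q\in\mathcal Q$. Since the Hessian is Lipschitz,

$$\|\nabla f(c_Q)\|\lesssim\rho^2+\rho w_Q\lesssim\rho\|\nabla^2f(c_Q)\| .$$

Label $Q$ with a pair $(i,j)$ that maximizes $|\partial_j\partial_if(c_Q)|$. There is an integer $A'\lesssim1$ such that

$$w_Q\lesssim|\partial_j\partial_if(c_Q)|,\qquad|\partial_if(c_Q)|\le A'\rho\,|\partial_j\partial_if(c_Q)| .\tag{2}$$

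Fix $(i,j)$. The centres of the cubes lie on $(2R/\rho)^{n-1}$ lines parallel to $e_j$. Fix one line and let $g(t)$ be the restriction of $\partial_if$ to it. Then $|g'|\le L$ and $g'$ is $L$-Lipschitz.

Divide the centres on this line that carry the label $(i,j)$ into $4A'$ classes, according to their index along the line modulo $4A'$. Let $t_1<\dots<t_m$ be one class, so that $t_{l+1}-t_l\ge4A'\rho$. Put $u_l=\max\{|g'(t_l)|,|g'(t_{l+1})|\}$. By (2),

$$|g(t_{l+1})-g(t_l)|\le2A'\rho u_l\le\tfrac12u_l(t_{l+1}-t_l).$$

The mean value theorem gives a point between $t_l$ and $t_{l+1}$ where $|g'|\le u_l/2$. Hence $u_l/2\le L(t_{l+1}-t_l)$, and

$$\sum_{l=1}^m|g'(t_l)|\le4RL+L .$$

Summing over classes, lines and labels completes the proof. □

## 3 Two step size rules for sprouting search

The first rule is the usual one for direct search with sufficient descent.

**Algorithm 1** Coupled rule.

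```
init:    x := x_0;  Λ := 1;
outer:   repeat
poll:        if poll(x, Λ, Λ²) succeeds with step p then
                 x := x + p;  Λ := min(2Λ, 1);
             else
                 record x as the next x_k^o;  Λ := Λ/2;
             end
finite:      replace x by any point whose cost is not higher;
         end
```

The step 'finite' stands for the finite search process of [5]. It may use a heuristic, read points sent by other workers, or do nothing. The descent threshold decreases only after a failure, as [5] requires.

The coupled rule never accepts a step much longer than the local slope, even where $f$ is almost linear. The second rule removes this restriction by asking for descent proportional to the step size.

**Algorithm 2** Decoupled rule.

```
init:    x := x_0;  choose a power of two K ≥ 2/κ;
outer:   for k = 0, 1, 2, ... do
             σ := 2^(-k);  Λ := 1;
short:       while poll(x, σ/K, σ²) succeeds with step p do
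long:            if poll(x, Λ, σΛ) succeeds with step p' then
                     x := x + p';  Λ := min(2Λ, 1);
                 else
                     x := x + p;   Λ := max(Λ/2, σ);
                 end
finite:          replace x by any point whose cost is not higher;
             end
             x_k^o := x;
         end
```

One pass of the outer loop is a *stage*. An iteration is a short poll together with the loop body, if that is entered.

In the terms of [5], the short poll is the inner loop, with step size $\sigma/K$ and descent threshold $\sigma^2$. The long poll belongs to the finite search process. It plays a role similar to extrapolation in [3].

An iteration of either algorithm takes at most $2M+1$ evaluations, not counting the work done in step 'finite'. All origins lie in $\mathcal L_f(x_0)$, and the total descent is at most $2L$.

## 4 Rate of convergence

For both rules it is enough to count the failed polls. Failures with the same step size have separated cost values, so Lemma 2.5 applies to them.

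**Lemma 4.1** *Let $\Lambda\le1$ be a power of two. In the whole run of Algorithm 1, the number of failures with step size $\Lambda$ is $\lesssim\Lambda^{-a}$.*

*Proof* After such a failure, the step size can return to $\Lambda$ only through a success with step size $\Lambda/2$. The origins of these failures are therefore $\Lambda^2/4$-separated, and there are $\lesssim\Lambda^{-2}$ of them.

By Lemma 2.2 they also satisfy $\|\nabla f\|\lesssim\Lambda$. Lemma 2.5(ii) bounds their number by

$$\lesssim\Lambda^{-\frac n{r-1}}+\Lambda^{-1-\frac{n-1}{r-1}} .$$

The second term dominates because $r\ge2$. □

**Lemma 4.2** *Let $r\ge3$. In the stage of Algorithm 2 with $\sigma=2^{-k}$, the number of failed long polls is $\lesssim\sigma^{-b}$ if $n\ge3$, and $\lesssim(k+1)\sigma^{-1}$ if $n=2$.*

*Proof* Since $\Lambda\ge\sigma$, every pass through the loop body lowers the cost by more than $\sigma^2$. This gives the bound $\lesssim\sigma^{-2}$.

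Next, failures with the same $\Lambda$ have $\sigma\Lambda/2$-separated origins. If $\Lambda=\sigma$, this follows from the short step taken after the failure. If $\Lambda>\sigma$, a successful long poll with step size $\Lambda/2$ must occur between two such failures.

Consider a failed long poll at $x$ with step size $\Lambda$. Let $\mu$ be the maximum of $\|\nabla^2f\|$ on the ball of radius $\Lambda$ around $x$. The short poll at the same point succeeded. Lemma 2.2, together with $\kappa K\ge2$ and $\sigma/K\le\Lambda$, gives

$$2\sigma-\mu\Lambda/2\le\kappa\|\nabla f(x)\|\le\sigma+\mu\Lambda/2 .$$

Consequently

$$\sigma\le\mu\Lambda,\qquad\|\nabla f(x)\|\lesssim\mu\Lambda .\tag{3}$$

Let $\rho$ be the least power of two with $\rho\ge\Lambda$ and $nL\rho^{r-1}\ge\mu\Lambda$. Since $\mu\le nL$, we have $\rho\le1$. Assign the failure to a $\rho$-cube $Q\subseteq[-R,R]^n$ that contains $x$. By (3),

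$$\sigma\lesssim\rho^{r-1},\qquad\|\nabla f(x)\|\lesssim\rho^{r-1}\le\rho^2 .\tag{4}$$

We claim that

$$\rho^{r-1}/w_Q\lesssim\Lambda\le\rho .\tag{5}$$

If $\rho=\Lambda$, this holds because $w_Q\ge\rho$ and $r\ge3$. Otherwise the minimality of $\rho$ gives $\rho^{r-1}\lesssim\mu\Lambda$. Moreover $\mu\lesssim w_Q$, because $\Lambda\le\rho$ and the Hessian is Lipschitz. This proves (5).

Now fix $\rho$, $Q$ and $\Lambda$. By Lemma 2.5(i), the number of failures with these data is

$$\lesssim1+\frac{\rho^r}{\sigma\Lambda}\lesssim\frac{\rho^r}{\sigma\Lambda},$$

where the last step uses (4) and $\Lambda\le\rho$. Summing over the powers of two $\Lambda$ allowed by (5) gives $\lesssim\rho w_Q/\sigma$.

By (4), every cube that occurs satisfies the condition of Lemma 2.6. Summing over $Q$ therefore gives $\lesssim\rho^{2-n}/\sigma$.

Finally, $\rho$ ranges over powers of two with $\sigma^{1/(r-1)}\lesssim\rho\le1$. The sum over $\rho$ is $\lesssim\sigma^{-1-(n-2)/(r-1)}$ if $n\ge3$, and $\lesssim(k+1)/\sigma$ if $n=2$. □

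**Theorem 4.3** *Let $(f,x_0)\in\mathcal C(r,L,R)$ and $0<\epsilon\le1$, and let $a,b$ be given by (1). The following hold for every feasible SDG and every finite search process.*

*(i) Let $r\ge2$. In the whole run of Algorithm 1, the number of indices $k$ with $\|\nabla f(x_k^{\rm o})\|>\epsilon$ is $\lesssim\epsilon^{-a}$. An origin $x_k^{\rm o}$ with $\|\nabla f(x_k^{\rm o})\|\le\epsilon$ is found within $\lesssim\epsilon^{-a}$ iterations.*

*(ii) Let $r\ge3$. Algorithm 2 satisfies $\|\nabla f(x_k^{\rm o})\|\lesssim2^{-k}$ for all $k$. An origin $x_k^{\rm o}$ with $\|\nabla f(x_k^{\rm o})\|\le\epsilon$ is found within $\lesssim\epsilon^{-b}$ iterations if $n\ge3$, and within $\lesssim\epsilon^{-1}\log(2/\epsilon)$ iterations if $n=2$.*

*Proof* (i) By Lemma 2.2 there is a constant $C_1\ge1$ such that $\|\nabla f\|\le C_1\Lambda$ at every failure. Let $\Lambda_*$ be the largest power of two not exceeding $\epsilon/C_1$. By Lemma 4.1 there are $\lesssim\epsilon^{-a}$ failures with $\Lambda\ge\Lambda_*$. They include all failures with $\|\nabla f\|>\epsilon$.

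The step size starts at its maximum. So in any initial part of the run, successes with $\Lambda<1$ are no more numerous than failures. There are at most $2L$ successes with $\Lambda=1$. Hence the first failure with $\Lambda=\Lambda_*$ occurs within $\lesssim\epsilon^{-a}$ iterations, and there $\|\nabla f\|\le\epsilon$.

(ii) In each stage, successful long polls with $\Lambda<1$ are no more numerous than failed ones. At most $2L/\sigma$ long polls succeed with $\Lambda=1$. The bound of Lemma 4.2 therefore holds for all iterations of the stage, and in particular the stage ends.

Lemma 2.2, applied to the last short poll, gives $\|\nabla f(x_k^{\rm o})\|\lesssim2^{-k}$. It remains to sum the stage lengths up to the first $k$ for which this bound is at most $\epsilon$. □

Part (i) strengthens the conclusion $\|\nabla f(x_k^{\rm o})\|\to0$ of [5] to

$$\sum_k\|\nabla f(x_k^{\rm o})\|^q<\infty\qquad\text{for every }q>a .$$

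If $f$ is infinitely differentiable and has a compact level set, then $r$ may be taken arbitrarily large. Both algorithms then need $O(\epsilon^{-1-\delta})$ iterations for every $\delta>0$, with a constant depending on $f$ and $\delta$.

The dimension enters the exponent only through the directions in which the Hessian can degenerate.

**Corollary 4.4** *Let $f\in C^r$, $r\ge2$, with $\mathcal L_f(x_0)$ compact, and let $1\le m\le n$. Suppose that $\nabla^2f$ has rank at least $n-m$ at every stationary point in $\mathcal L_f(x_0)$. Then Theorem 4.3(i) holds with the exponent $\min\{2,1+\frac{m-1}{r-1}\}$ and a constant depending on $f$.*

*Proof* Near each of these stationary points, some $n-m$ components of $\nabla f$ and some $m$ coordinates form a $C^1$ chart. After shrinking, the chart is bi-Lipschitz. For fixed $A$, the points of the chart with $\|\nabla f\|\le A\rho$ therefore meet $O(\rho^{-m})$ $\rho$-cubes.

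Finitely many charts cover the stationary points in $\mathcal L_f(x_0)$. On the rest of $\mathcal L_f(x_0)$ the gradient norm is bounded away from zero. Since $\rho^{r-1}\le\rho$, the proof of Lemma 2.5(ii) needs only $O(\rho^{-m})$ cubes for families in $\mathcal L_f(x_0)$. That bound, Lemma 4.1 and Theorem 4.3(i) then hold with $m$ in place of $n$. □

For example, suppose that $f\in C^2$ has a compact level set and at most one degenerate direction at each stationary point. Then $O(\epsilon^{-1})$ iterations suffice in every dimension.

## 5 Parallel asynchronous algorithm

### 5.1 Fault tolerance and scalability

Let a worker run Algorithm 1 or 2 and read its message queue at step 'finite'. It never waits for a message. Its SDG may also use received cost values to complete the set $\mathcal B$ of Definition 2.1.

The proofs use just one property of step 'finite': the cost does not increase. So if the received cost values are correct, Theorem 4.3 holds for each worker that keeps running, counted in its own iterations. The constant does not depend on delays, lost messages, the size of the cluster, or the algorithms run by other workers.

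### 5.2 Hybrid algorithms

The same count applies to methods that might serve as the finite search process.

**Corollary 5.1** *Fix $c>0$ and $q\ge r/(r-1)$. Suppose that a sequence starting at $x_0$ satisfies $f(x_t)-f(x_{t+1})\ge cg_t^q$, where $g_t=\min\{\|\nabla f(x_t)\|,\|\nabla f(x_{t+1})\|\}$. For $0<\epsilon\le1$, the number of indices with $g_t>\epsilon$ is $\lesssim\epsilon^{-(q-1)-(n-1)/(r-1)}$.*

*Proof* At most $2L/c$ indices have $g_t>1$. For a power of two $\delta\le1$, list the steps with $\delta/2<g_t\le\delta$. From every second step on the list, take an endpoint with gradient norm $g_t$. These points are $c(\delta/2)^q$-separated.

By Lemma 2.5(ii) and the assumption on $q$, the list has $\lesssim\delta^{-(q-1)-(n-1)/(r-1)}$ entries. Sum over $\delta>\epsilon$. □

Cubic regularization [19] satisfies the assumption with $q=3/2$ when $r\ge3$. On $\mathcal C(r,L,R)$ with $r>n$, its exponent $3/2$ therefore improves to $\frac12+\frac{n-1}{r-1}$.

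### 5.3 Comparison with other complexity results

Theorem 4.3 concerns local methods that use a bounded number of evaluations per iteration. It does not determine the oracle complexity of the class. Higher-order models [20] and sampling on grids or hyperplanes [21, 22] can give smaller exponents, at the price of solving model problems or sampling exhaustively. For Lipschitz gradients on the whole space, [23] shows that $\epsilon^{-2}$ is optimal up to logarithmic factors in every fixed dimension $n\ge6$.

The constants obtained here grow at least exponentially with $n$. The classical $O(\epsilon^{-2})$ bound for Algorithm 1, with its moderate constant, remains valid as well.

## 6 Example: cost functions that force slow descent

The examples lead the search down a long path with a small constant slope. They use Whitney's extension theorem in the following form [24, Chapter VI, Theorem 4].

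**Lemma 6.1** *Let $E\subseteq\mathbb R^d$ be closed. Let functions $\phi_\alpha$ on $E$, $|\alpha|\le r-1$, satisfy $|\phi_\alpha|\le W$ and*

$$\Big|\phi_\alpha(y')-\sum_{|\alpha+\nu|\le r-1}\phi_{\alpha+\nu}(y)\frac{(y'-y)^\nu}{\nu!}\Big|\le W\|y'-y\|^{r-|\alpha|}\qquad\forall y,y'\in E .\tag{6}$$

*Then there is a function on $\mathbb R^d$ whose derivatives of orders $|\alpha|\le r-1$ equal $\phi_\alpha$ on $E$, are bounded by $CW$, and are $CW$-Lipschitz. The constant $C$ depends only on $d$ and $r$.*

In the next two lemmas, implied constants may depend on the fixed parameters of the construction, but not on $m$, $\rho$ or $s$.

**Lemma 6.2** *Let $d\ge2$ and $1\le D_0<D_1\le d$. There are $D\in(D_0,D_1)$ and a power of two $v\ge16$ with the following property. For every $m\ge0$ and $\rho=v^{-m}$, there is a simple path $\Gamma_m\subseteq[0,1]^d$ made of edges of the lattice $(\rho/2)\mathbb Z^d$. Its length $\ell_m$ satisfies $\rho^{1-D}\le\ell_m\lesssim\rho^{1-D}$, and the arc between any $y,y'\in\Gamma_m$ has length*

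$$\ell(y,y')\lesssim\|y-y'\|+\rho\,(\|y-y'\|/\rho)^D .\tag{7}$$

*Proof* Call a *row* a segment parallel to $e_1$, with $\frac14\le y_1\le\frac34$, whose other coordinates belong to $\{\frac12,\frac12+\frac2v,\dots,\frac34\}$. The number of rows is $(v/8+1)^{d-1}$, which is odd.

Traverse the rows in serpentine order, starting in direction $e_1$ on the row through the centre of the unit cube. Join consecutive rows at their ends by segments of length $2/v$. Extend the first row back to $y_1=0$ and the last row forward to $y_1=\frac78$. From there, go to $(\frac78,\frac12,\dots,\frac12)$ by a simple axis-parallel lattice path within the hyperplane $y_1=\frac78$, and continue straight to $(1,\frac12,\dots,\frac12)$. The result is a simple path $\Gamma$ in the lattice $(2v)^{-1}\mathbb Z^d$.

Consider the cubes of side $1/v$ centred on the rows at $y_1=\frac14+\frac{2l}v$, $1\le l<v/4$. There are more than $(v/8)^d$ of them. For large $v$ we can therefore select $J$ of these *small cubes* so that $D=\log J/\log v$ lies in $(D_0,D_1)$. Each small cube is at distance at least $1/v$ from the other small cubes and from the part of $\Gamma$ outside its own row.

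Let $\Gamma_0$ be the segment joining the endpoints of $\Gamma$. Obtain $\Gamma_{m+1}$ from $\Gamma$ by replacing its passage through each small cube with the homothetic copy of $\Gamma_m$. By induction, $\Gamma_m$ is simple and lies in the stated lattice. At distance less than $\frac18$ from its endpoints it coincides with $\Gamma_0$. Also

$$\ell_{m+1}=(J/v)\ell_m+\text{const},\qquad J/v=v^{D-1}>1,$$

which gives the bounds on $\ell_m$.

To prove (7), take the smallest cube of the construction that contains both $y$ and $y'$. Let its side be $v^{-j}$, $0\le j\le m$. If $\|y-y'\|\ge v^{-j}/(16v)$, then

$$\ell(y,y')\le v^{-j}\ell_{m-j}\lesssim\rho\,(v^{-j}/\rho)^D,$$

and (7) follows. If $j=m$, the arc is straight.

In the remaining case rescale this cube to the unit cube. The points are then less than $1/(16v)$ apart and do not lie in a common small cube.

* Suppose that one point lies in a small cube. The other lies on the same row, within $1/(16v)$ of the point where the row enters or leaves that cube. The first point is then less than $1/(8v)$ from this entry or exit, so it lies on the row too. The arc between them is straight.
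* Suppose that neither point lies in a small cube. They lie on the same lattice edge of $\Gamma$ or on adjacent ones. The piece of $\Gamma$ between them has length at most $2\|y-y'\|$, which is too short to cross a small cube.

In both cases $\ell(y,y')\le2\|y-y'\|$. □

**Lemma 6.3** *Fix $d\ge1$, $r\ge2$, $A\ge1$ and $\beta<\min\{1,\frac{d-1}{r-1}\}$. For arbitrarily small powers of two $s$ there are a function $F$ on $\mathbb R^d$ and points $y_0,\dots,y_N$, $N\ge s^{-1-\beta}$, such that*

$$y_{t+1}-y_t\in\{\pm se_1,\dots,\pm se_d\},\qquad F(y_t)=-As^2t,\qquad\max_i|\partial_iF(y_t)|=As .\tag{8}$$

*The gradient of $F$ is $\frac12$-Lipschitz. Moreover $F=F_1+\psi$, where $\psi$ is a fixed smooth function tending to $+\infty$ at infinity, and the derivatives of $F_1$ of orders $0,\dots,r-1$ are bounded and Lipschitz uniformly in $s$.*

*Proof* Choose $\psi\ge0$ vanishing near $[0,1]^d$, with $\|\nabla^2\psi\|\le\frac14$. If $d=1$, then $\beta<0$. In that case take $y_t=ts\in[0,1]$, and let $F_1$ be $-Asy$ times a fixed smooth cutoff equal to 1 near $[0,1]$.

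Let $d\ge2$. Apply Lemma 6.2 with $D_0=\max\{1,1+\beta(r-1)\}$ and $D_1=\min\{d,r\}$. Let $\tau$ denote arc length along $\Gamma_m$.

At each lattice point $z$ of the path define a vector $g_z$. If the path turns at $z$, it is the sum of the incoming and outgoing unit directions. Otherwise it is the unit direction of the path. The affine function

$$T_z(y)=\tau(z)+g_z^{\rm T}(y-z)$$

equals $\tau$ on the edges of the path that meet at $z$.

Near an edge $[z,z']$ put $\phi=\chi T_z+(1-\chi)T_{z'}$. Here $\chi\in[0,1]$ is a smooth function of the coordinate along the edge. It equals 1 up to one third of the edge and 0 from two thirds on, and its $j$th derivative is $\lesssim\rho^{-j}$. These definitions agree near each lattice point.

The affine function $T_z-T_{z'}$ vanishes on the edge and has a bounded gradient. Hence on $\Gamma_m$

$$\phi=\tau,\qquad\max_i|\partial_i\phi|=1,\qquad|\partial^\alpha\phi|\lesssim\rho^{1-|\alpha|}\quad(1\le|\alpha|\le r).\tag{9}$$

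We check that $\phi_\alpha=\partial^\alpha\phi$ satisfies Lemma 6.1 on $\Gamma_m$ with $W\lesssim\rho^{1-r}$. The bounds on $|\phi_\alpha|$ follow from (9) and from $\tau\lesssim\rho^{1-D}\le\rho^{1-r}$. For (6) there are two cases.

* Let $\|y-y'\|<\rho/8$. Either the points lie on one edge, or both lie within $\rho/8$ of the common vertex $z$ of two edges, where $\phi=T_z$. Taylor's theorem gives (6).
* Let $\|y-y'\|\ge\rho/8$. Then (7) and $1<D<r$ give $|\phi(y)-\phi(y')|\lesssim\rho^{1-r}\|y-y'\|^r$. Every other term in (6) involves a derivative of some order $j\ge1$. By (9) it is $\lesssim\rho^{1-j}\|y-y'\|^{j-|\alpha|}\lesssim\rho^{1-r}\|y-y'\|^{r-|\alpha|}$.

Let $\Phi$ be the resulting extension. Let $s$ be the largest power of two not exceeding $c_0\rho^{r-1}$, and put $F_1=-As\Phi$. For a small enough constant $c_0\le\frac12$, the gradient of $F_1$ is $\frac14$-Lipschitz. The other bounds on $F_1$ are uniform in $m$.

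Let $y_t$ be the point of $\Gamma_m$ at arc length $ts$. Since $s$ divides $\rho/2$, (8) follows from (9). Finally,

$$N=\ell_m/s\gtrsim s^{-1-(D-1)/(r-1)},$$

which exceeds $s^{-1-\beta}$ for large $m$. □

**Theorem 6.4** *Consider Algorithm 1 with $r\ge2$ and $a'<a$, or Algorithm 2 with $r\ge3$ and $a'<b$. There are $L$, $R$ and a fixed positive spanning set of poll directions with the following property. For arbitrarily small $\epsilon$, there are $(f,x_0)\in\mathcal C(r,L,R)$ and an order of the trial steps in each poll such that $\|\nabla f\|>\epsilon$ at the origins of the first $\lfloor\epsilon^{-a'}\rfloor$ iterations. No finite search is used at step 'finite'.*

*Proof* Put $\beta=a'-1$ and $\epsilon=s$ in Lemma 6.3. In both constructions below, the decomposition $F=F_1+\psi$ gives values of $L$ and $R$ that do not depend on $s$.

*Algorithm 1.* Take $d=n$, $A=\frac32$, $f=F$, $x_0=y_0$, and the steps $\pm\Lambda e_i$. If $\Lambda\ge2s$, a step from $y_t$ lowers the cost by at most

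$$\tfrac32s\Lambda+\tfrac14\Lambda^2\le\Lambda^2,$$

so the poll fails. If $\Lambda=s$, try $y_{t+1}-y_t$ first. It lowers the cost by $\frac32s^2>s^2$ and is accepted.

Thus the step size first falls to $s$. The algorithm then visits $y_1,\dots,y_N$ in order, with one failure between consecutive moves. At all these origins $\|\nabla f\|\ge\frac32s>\epsilon$.

*Algorithm 2.* Take $d=n-1$ and write $x=(y,\zeta)$. Use the steps $\frac\Lambda2(\pm e_i,\pm1)$, $1\le i\le d$, which are feasible with $\kappa=1/(2\sqrt n)$. Put $A=5K^2$ and

$$f(y,\zeta)=F(y)+6K^2\zeta^2,\qquad x_t=\big(y_t,(-1)^ts/2\big).$$

Consider a poll at $x_t$ with step size $2u\ge4s$. Each step raises $\zeta^2$ by at least $u^2-su\ge u^2/2$. It lowers $F$ by at most

$$5K^2su+u^2/4\le3K^2u^2 .$$

So $f$ does not decrease and the poll fails.

It follows that every stage with $\sigma>2Ks$ ends at once at $x_0$. In the stage with $\sigma=2Ks$, every long poll at a point $x_t$ fails. The short poll has step size $2s$, and it tries $x_{t+1}-x_t$ first. This step lowers the cost by

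$$5K^2s^2>4K^2s^2=\sigma^2 .$$

Hence the algorithm visits $x_1,\dots,x_N$ in order, and $\|\nabla f\|\ge5K^2s>\epsilon$ throughout. □

## 7 Conclusion

For a cost function with a compact level set and locally Lipschitz derivatives up to order $r-1$, the convergence theorem for sprouting search has been made quantitative. The worst-case exponent is $\min\{2,1+\frac{n-1}{r-1}\}$ for the usual step size rule with $r\ge2$. It is $\min\{2,1+\frac{n-2}{r-1}\}$ for the decoupled rule with $r\ge3$.

The upper bounds hold for all feasible generators and finite search processes, and hence for each worker of an asynchronous cluster. Over this class of instances neither exponent can be lowered. For $r\ge\max\{n,3\}$, separating the step size from the sufficient descent gives a strictly smaller worst-case exponent than the usual quadratic coupling.

The lower bounds use a chosen order of trial steps, so particular generators may do better. Whether the logarithmic factor for $n=2$ is needed is left open.

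## References

[1] Torczon, V., 1997, On the convergence of pattern search algorithms. *SIAM J. Optim.*, **7**, 1–25.

[2] Coope, I. D. and Price, C. J., 2000, Frame based methods for unconstrained optimization. *J. Optim. Theory Appl.*, **107**, 261–274.

[3] Lucidi, S. and Sciandrone, M., 2002, On the global convergence of derivative-free methods for unconstrained optimization. *SIAM J. Optim.*, **13**, 97–116.

[4] Kolda, T. G. and Torczon, V. J., 2004, On the convergence of asynchronous parallel pattern search. *SIAM J. Optim.*, **14**, 939–964.

[5] Bűrmen, Á. and Tuma, T., Sprouting search – an algorithmic framework for asynchronous parallel unconstrained optimization. *Optim. Methods Softw.*

[6] Vicente, L. N., 2013, Worst case complexity of direct search. *EURO J. Comput. Optim.*, **1**, 143–153.

[7] Dodangeh, M., Vicente, L. N., and Zhang, Z., 2016, On the optimal order of worst case complexity of direct search. *Optim. Lett.*, **10**, 699–708.

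[8] Gratton, S., Royer, C. W., Vicente, L. N., and Zhang, Z., 2015, Direct search based on probabilistic descent. *SIAM J. Optim.*, **25**, 1515–1541.

[9] Dzahini, K. J., Rinaldi, F., Royer, C. W., and Zeffiro, D., Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

[10] Ding, A., Tran, T. H., and Vicente, L. N., 2026, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567.

[11] Dodangeh, M. and Vicente, L. N., 2016, Worst case complexity of direct search under convexity. *Math. Program.*, **155**, 307–332.

[12] Gratton, S., Sim, C.-K., and Toint, Ph. L., 2024, Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. Preprint.

[13] Josz, C., 2023, Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, **202**, 355–383.

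[14] Yomdin, Y., 1983, The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, **264**, 495–515.

[15] Yomdin, Y. and Comte, G., 2004, *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834 (Berlin: Springer).

[16] Cartis, C., Gould, N. I. M., and Toint, Ph. L., 2010, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, **20**, 2833–2852.

[17] Whitney, H., 1935, A function not constant on a connected set of critical points. *Duke Math. J.*, **1**, 514–517.

[18] Bolte, J., Daniilidis, A., Ley, O., and Mazet, L., 2010, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, **362**, 3319–3363.

[19] Nesterov, Yu. and Polyak, B. T., 2006, Cubic regularization of Newton method and its global performance. *Math. Program.*, **108**, 177–205.

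[20] Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A., and Toint, Ph. L., 2017, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, **163**, 359–368.

[21] Vavasis, S. A., 1993, Black-box complexity of local minimization. *SIAM J. Optim.*, **3**, 60–80.

[22] Bubeck, S. and Mikulincer, D., 2020, How to trap a gradient flow. arXiv:2001.02968.

[23] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[24] Stein, E. M., 1970, *Singular Integrals and Differentiability Properties of Functions* (Princeton: Princeton University Press).
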